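# A Faster Rescaling Algorithm for Solving Sparse Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The rescaled perceptron algorithm of Dunagan and Vempala solves $m$ homogeneous linear inequalities in $n$ variables in $\tilde O(mn^4\log(1/\rho))$ operations, where $\rho$ is the radius of the feasible cone. We give a randomized rescaling algorithm that needs

$$\tilde O\Big(n^{\varepsilon}\sqrt{(mn+n^\omega)(\mathrm{nnz}(A)+n^\omega)}\;\log(2/\rho)\Big)$$

operations, for any fixed $\varepsilon>0$. Here $\mathrm{nnz}(A)$ is the number of nonzero coefficients and $\omega$ is the exponent of matrix multiplication. For tall systems with $s$ nonzeros per row, the cost per bit is about $m\sqrt{sn}$. The best published bounds are $mn$ and $ms\sqrt n$.

## 1 Introduction

A linear program in standard form is

$$\max\ c^Tx \quad\text{subject to}\quad Ax\le b,\quad x\ge 0,$$

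where $A$ is a real $m\times n$ matrix. Often there are many more constraints than variables, and each constraint involves only some of the variables. By well-known reductions it is enough to solve homogeneous systems $Ax>0$. Their difficulty is measured by the *radius*

$$\rho=\max_{\|x\|=1}\min_i\ \bar a_i\cdot x,$$

where $\bar a_i$ is the $i$th row of $A$ scaled to unit length. In this introduction we quote running times per unit of $\log(1/\rho)$ and omit logarithmic factors.

Dunagan and Vempala [13] made the perceptron algorithm polynomial by rescaling the space from time to time. Their bound is $mn^4$. Peña and Soheili [26] gave a deterministic rescaling. Dadush, Végh and Zambelli [12] and Hoberg and Rothvoss [14] reduced the bound to $mn^3$. Cutting plane methods take $n\cdot\mathrm{nnz}(A)+n^3$ [16]. The fastest methods are interior point methods, and they give three incomparable bounds:

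- $\sqrt n\,(\mathrm{nnz}(A)+n^2)$, by Lee and Sidford [20, 21];
- $mn+n^{2.5}$, by van den Brand et al. [4, 3];
- $m^\omega$, by Cohen, Lee and Song [10], extended to every possible value of $\omega$ by Jiang, Kyng and Zöcklein [17].

Strongly polynomial algorithms have also been announced, with far larger exponents [23]. Throughout, $\omega\in(2,3]$ is a constant such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations. One may take $\omega=2.372$ [2], and a recent manuscript [25] allows any $\omega>9/4$.

Our main theorem (Theorem 3.10) gives, for every integer $1\le T\le m$, an algorithm with running time

$$n^\varepsilon\Big(T\,(\mathrm{nnz}(A)+n^\omega)+\frac{mn}{T}\Big).$$

The first term pays for $T$ sparse least-squares computations. The second pays for a first-order method that runs between them. The best $T$ gives the bound in the abstract.

Up to the factor $n^\varepsilon$, this bound is never worse than the second or third bound above. It is polynomially smaller than $mn$ whenever both $\mathrm{nnz}(A)$ and $n^\omega$ are. If $\mathrm{nnz}(A)=ms\ge n^\omega$, it beats the first bound by a factor $\sqrt s$. For example, suppose each row has $\sqrt n$ nonzeros. For $m=n^2$ the time drops from $n^3$ to $n^{2.75+\varepsilon}$. For $m=n^{1.5}$ it drops from $n^{2.5}$ to $n^{1.25+\omega/2+\varepsilon}$. The Lee–Sidford bound remains better for some very sparse systems with $\mathrm{nnz}(A)<n^\omega$.

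The main idea is as follows. We maintain a scaling in which the feasible region lies between a Euclidean ball and an $\ell_1$ ball about $n$ times larger. After cutting the region, we restore this property by following a path in steps of length about $1/T$. In one step, only about $m/T^2$ constraints change their slack noticeably. The combined effect of all the others is captured by a sample of about $n$ rows. The few that matter individually cannot be predicted, so a first-order method finds them as it goes, at a cost of about $n$ each.

The closest earlier work is [17], which recenters after a long step by a first-order method inside an $\ell_1$ ball, using an explicit $m\times m$ projection. We borrow several other ideas.

- Sketches were used to detect changing slacks in [4], and to apply a matrix coordinate-wise in [22].
- Our scalings are approximate Lewis weights [20, 11], computed by a refinement like that of [9].
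- Doubling weights comes from Clarkson [7], and averaging the rounds from [8].
- Our sampling lemma follows Jambulapati, Lee, Liu and Sidford [15].
- Nested proximal steps appear in [1, 18]. A trade-off between exact and sampled products appears in [5], for low-accuracy matrix games.

## 2 The Algorithm

We assume that $\rho>0$. We count arithmetic operations, comparisons and square roots on real numbers, and we may draw uniform random numbers.

Add a variable $x_{n+1}$ for the margin, and consider the polytope

$$P=\{x:\ x_{n+1}\ge\tau,\quad \bar a_i\cdot(x_1,\dots,x_n)\ge x_{n+1}\ \ (i\le m),\quad -1\le x_j\le1\ \ (j\le n)\}.$$

The largest margin on $P$ is some $\tau^*\ge\rho$. The algorithm raises $\tau$ towards $\tau^*$.

From now on $A,m,n$ refer to this enlarged system, which does not affect our bounds. We write $P=\{x: s(x)\ge0\}$ with $s(x)=Ax+b$. The first row is the constraint involving $\tau$. Put $\ell=\lceil\log_2m\rceil+1$ and $R=120n\ell^3$.

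For positive vectors $\pi,\sigma\in\mathbb R^m$, let $H=\sum_i(\pi_i/\sigma_i)a_ia_i^T$. We say that $\sigma$ *fits* $\pi$ if $a_i^TH^{-1}a_i\le\sigma_i^2$ for all $i$. A triple $(x^0,\pi,\sigma)$ is a *rounding* of $P$ if

$$\sigma\text{ fits }\pi,\qquad s(x^0)\ge\sigma/2,\qquad \pi\cdot s(x)\le R\ \text{ for all }x\in P.$$

Given weights $w>0$ with sum $W$, an interior point $x$ is a *$w$-center* if

$$\sum_i w_i\,\frac{s_i(x')}{s_i(x)}\le15W\qquad\text{for all }x'\in P.\tag{1}$$

> **Algorithm.**
>
> **Input:** A system with radius $\rho>0$, and an integer $1\le T\le m$.
> **Output:** A strictly feasible point.
>
> 1. Let $\tau=-3n$ and $x^0=(0,\dots,0,-2n)$. Let $(\pi_i,\sigma_i)$ be $(1,n)$ on the first row, $(1/m,n)$ on the input rows, and $(1,1)$ on the box rows.
> 2. Let $w_i=n/m$ for all $i$, and add $n$ to $w_1$. For $j=1,\dots,\ell$:
>    - (a) **(Centering)** Find a $w$-center $x^j$.
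>    - (b) Let $\pi^j_i=w_i/s_i(x^j)$. Compute $\sigma^j$ fitting $\pi^j$ (Lemma 3.1).
>    - (c) Double $w_i$ for each $i$ with $\sigma^j_i>s_i(x^j)$.
> 3. **(Rescaling)** Set $x^0=\frac1\ell\sum_jx^j$, $\ \pi=\ell\sum_j\pi^j$ and $\sigma_i=\frac1\ell\min_j\sigma_i^j$.
> 4. If the last coordinate of $x^0$ is positive, output the other coordinates and stop.
> 5. **(Cut)** Increase $\tau$ by $s_1(x^0)/2$ and return to Step 2.

It remains to describe the centering phase. Let $s^0=s(x^0)$ and $k=\lceil\log_2(6Wm/n)\rceil$, and define

$$\psi_i(s)=\frac{w_i}{s}\Big(1+\Big(\frac{s_i^0}{4s}\Big)^k\Big),\qquad g_0=\sum_i\psi_i(s_i^0)\,a_i .$$

We approximately follow the path $\sum_i\psi_i(s_i(x))a_i=t\,g_0$, starting from $x=x^0$ and $t=1$. Each *path step* replaces $t$ by $t'=(1-\frac1{4T})t$. We stop when $t\le1/(10R)$.

Consider a path step from a point $x$ with slacks $s$. Let $\hat A$ have rows $\hat a_i=a_i/s_i$, and put

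$$\Omega_i=T^2s_i\psi_i(s_i),\qquad Y_i(u)=\frac{\psi_i((1+u)s_i)}{\psi_i(s_i)},\qquad G_i=1-Y_i,\qquad \alpha_i=G_i'(0).$$

Let $g=T^2\big(t'g_0-\sum_i\psi_i(s_i)a_i\big)$. The exact step $h$ solves $g+\sum_i\Omega_iG_i(\hat a_i\cdot h)\hat a_i=0$. We split $G_i$, approximately, into a part for small arguments and a part for large ones.

Let $\phi$ be the Huber function: $\phi(u)=u^2/2$ for $|u|\le1$, and $\phi(u)=|u|-1/2$ otherwise. Let $\eta=c_0/k$ for a small absolute constant $c_0$. Let $\mathrm{cl}(u)$ be $u$ clipped to $[-\eta^3,\eta^3]$. Define

$$F(h)=\sum_i\Omega_i\alpha_i\eta^6\,\phi\Big(\frac{\hat a_i\cdot h}{\eta^3}\Big)+\frac{\eta n}{R}\sum_i\pi_i\sigma_i\,\phi\Big(\frac{a_i\cdot h}{\sigma_i}\Big),$$

$$Z_i(u)=G_i(u)-G_i(\mathrm{cl}(u)),\qquad \mathrm{wall}(u)=\max\Big\{0,\frac{\eta}{1+u-\eta}-1\Big\},$$

$$X_i(u)=(1-\eta)Z_i(u)-\mathrm{wall}(u)+\xi u .$$

Here $\xi>0$ is a negligible number, fixed later. It makes $X_i$ an increasing bijection from $(-1+\eta,\infty)$ onto $\mathbb R$.

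A path step replaces $F$ by a sample $\tilde F$ of its terms (Lemma 3.4). It then approximately solves

$$g+\nabla\tilde F(h)+\sum_i\Omega_iX_i(\hat a_i\cdot h)\,\hat a_i=0\tag{2}$$

by a first-order method (Lemma 3.8), and moves to $x+h$.

## 3 Analysis

### 3.1 Ideas

A rounding says that $P$ contains the ellipsoid $\|x-x^0\|_H\le1/2$, and also that $P$ is small in an $\ell_1$ norm. Indeed, let $h$ be a difference of two points of $P$. Since $h=H^{-1}\sum_j\pi_j(a_j\cdot h)a_j/\sigma_j$ and $|a_i^TH^{-1}a_j|\le\sigma_i\sigma_j$, we have

$$|a_i\cdot h|/\sigma_i\ \le\ \sum_j\pi_j|a_j\cdot h|\ \le\ 2R .\tag{3}$$

The numbers $\Omega_i$ are at least $T^2n/m$, and a path step will satisfy $\sum_i\Omega_i\phi(\hat a_i\cdot h)=\tilde O(n)$. So all but $\tilde O(m/T^2)$ of the terms $X_i$ in (2) are negligible. The second sum in $F$ barely changes the solution, by (3). Its purpose is to make every row short in the norm that $F$ defines.

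We will rewrite (2) as a monotone equation with a solution of $\ell_1$ norm $\tilde O(n)$. We solve it by a method whose iterates travel a total $\ell_1$ distance of about $n$, and which tolerates errors in its matrix-vector products. The cost of a product is then made proportional to the distance travelled.

Fix $\varepsilon>0$. The notation $\tilde O$ hides powers of $\log(m/\delta)$ whose exponents may depend on $\varepsilon$. *With high probability* means with failure probability at most $(\delta/m)^C$, for a constant $C$ of our choice. Besides standard tail bounds, we use two known facts.

**Fact A** (leverage scores [24, 9]). Given $C$ with full column rank $n$ and rows $c_i$, one can overestimate every $c_i^T(C^TC)^{-1}c_i$ by a factor of at most 2, with high probability, in time $\tilde O(\mathrm{nnz}(C)+n^\omega)$.

**Fact B** (dual Sudakov inequality [19]). Given $m\ge2$ unit vectors and $a>0$, a Euclidean ball of radius $r$ can be partitioned into at most $\exp(O(r^2\log m/a^2))$ sets, on each of which all $m$ inner products vary by at most $a$.

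We also use that $\sqrt\phi$ is subadditive, that $\phi(u)\le\min\{u^2/2,|u|\}$, and that $|u|\le\phi(u)+1/2$.

### 3.2 Proofs

The first two lemmas concern the outer loop.

**Lemma 3.1** *Given $\pi>0$, with high probability and in time $\tilde O(\mathrm{nnz}(A)+n^\omega)$, we can find $\sigma$ fitting $\pi$ with $\pi\cdot\sigma\le8n$ and $\pi_i\sigma_i\le1$ for all $i$.*

**Proof.** The vector $\sigma_i=1/\pi_i$ fits, because leverage scores are at most 1. In each round, use Fact A to overestimate $\|a_i\|_{H^{-1}}$ within a factor 2, and lower $\sigma_i$ to the estimate if that is smaller. The matrix $H$ only grows, so $\sigma$ still fits. By Cauchy–Schwarz, the new value of $\pi\cdot\sigma$ is at most

$$2\sum_i\pi_i\|a_i\|_{H^{-1}}\le2\sqrt{n\,(\pi\cdot\sigma)} .$$

It starts at $m$, so it is at most $8n$ after $O(\log m)$ rounds. □

**Lemma 3.2** *Whenever Step 2 begins, $(x^0,\pi,\sigma)$ is a rounding. Every centering phase has $n\le W\le8n\ell$. Each iteration multiplies $\tau^*-\tau$ by at most $1-1/(60\ell)$.*

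**Proof.** Initially $H\succeq\mathrm{diag}(2,\dots,2,1/n)$. So $a_i^TH^{-1}a_i$ is at most $1/2$ on the box rows and at most $n+1/2\le n^2$ on the others. Clearly $s(x^0)\ge\sigma$. On $P$ the box slacks sum to at most $2n$, and every other slack is at most $5n$. Hence $\pi\cdot s(x)\le12n$.

Now consider an iteration. The weight $w_i$ is doubled exactly when $w_i<\pi_i^j\sigma_i^j$. So each round adds at most $8n$ to $W$, which gives $W\le8n\ell$.

A weight of at least 1 is never doubled, so each $i$ has a round $j$ in which $w_i$ is not doubled. In that round $\sigma_i^j\le s_i(x^j)$. Therefore $s(x^0)\ge\sigma$ after Step 3.

The new matrix $H$ is at least $\ell^2$ times the matrix of each pair $(\pi^j,\sigma^j)$, so $\sigma$ fits $\pi$. By (1), $\pi\cdot s(x)\le\ell^2\cdot15\cdot8n\ell=R$ on $P$. Step 5 halves $s_1(x^0)$ and increases no slack, so we again have a rounding.

In the first round $W=2n$ and $w_1\ge n$. So (1) gives $s_1(x^1)\ge(\tau^*-\tau)/30$, and the cut raises $\tau$ by at least $(\tau^*-\tau)/(60\ell)$. □

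We turn to centering. For $0<t\le1$, call an interior point $x$ *$t$-central* if some $e\in\mathbb R^m$ satisfies

$$\sum_i(1+e_i)\psi_i(s_i)a_i=t\,g_0,\qquad e_i\ge-\tfrac14,\qquad\sum_i\Omega_i\phi(e_i)\le W.$$

The algorithm never computes $e$. The point $x^0$ is 1-central, with $e=0$.

**Lemma 3.3** *If $x$ is $t$-central, then $\sum_i\Omega_i\le6WT^2$ and $s(x)\ge\sigma/16$. If also $t\le1/(10R)$, then $x$ is a $w$-center.*

**Proof.** Let $o_i=s_i\psi_i(s_i)$ and $\hat y_i=(1+e_i)\psi_i(s_i)$. Then $\hat y\cdot s\le\frac32\sum_io_i+W$. Also $A^T\hat y=tg_0$ and $\psi_i(s_i^0)\le2w_i/s_i^0$. So every $x'\in P$ satisfies

$$\hat y\cdot s(x')\le\tfrac32\sum_io_i+W+2t\sum_iw_i\frac{s_i(x')}{s_i^0}.\tag{4}$$

Let $I=\{i:s_i\le s_i^0/4\}$. Outside $I$ we have $o_i\le2w_i$. Taking $x'=x^0$ in (4) gives $3\sum_Io_i\le\frac32\sum_Io_i+6W$. Hence $\sum_io_i\le6W$. In particular $(s_i^0/4s_i)^k\le6Wm/n$, so $s_i\ge s_i^0/8\ge\sigma_i/16$.

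By (3), $s_i(x')\le(1+4R)s_i^0$. So for $t\le1/(10R)$, the right side of (4) is at most $11W$. Since $\hat y_i\ge\frac34w_i/s_i$, we obtain (1). □

The next lemma is the sparsification theorem of [15] for the Huber function, with a lower bound on the weights added. We prove it in the appendix.

**Lemma 3.4** *Let $F(h)=\sum_{i\le2m}\lambda_i\phi(c_i\cdot h)$, where $\lambda_i>0$ and $\sum_i\lambda_i\le m^{O(1)}$. Let $Q=\sum_i\lambda_ic_ic_i^T$. Suppose that $c_i^TQ^{-1}c_i=\tilde O(1)$ for all $i$, and let $1/\mu=\tilde O(1)$. With high probability, in time $\tilde O(\sum_i\mathrm{nnz}(c_i)+n^\omega)$, we can find*

$$\tilde F(h)=\sum_{j\le N}\nu_j\phi(c_{i_j}\cdot h)$$

*such that $N=\tilde O(n)$, $1/\nu_j=\tilde O(1)$ for all $j$, and $|\tilde F(h)-F(h)|\le\mu F(h)$ for all $h$.*

Fix a $t$-central point $x$. Our function $F$ has $Q\succeq(\eta n/R)H$, so by Lemma 3.3 it meets these hypotheses. Apply the lemma with $\mu=\eta^6$. Let $B$ have rows $\sqrt{\nu_j}\,c_{i_j}$, and put

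$$M=B^TB,\qquad V=\mathrm{diag}(\nu_j^{-1/2}),\qquad \kappa=1+\frac m{nT^2},$$

$$m'=N+m,\qquad\xi=\frac{\mu}{200RT^2Wm'}.$$

Then $\tilde F(h)=\min_v\big(\frac12\|Vv-Bh\|^2+\|v\|_1\big)$. Taking $h$ small in Lemma 3.4 shows that $M\succeq Q/2$. Since $\Omega_i\ge1/\kappa$, we get

$$\|V\|=\tilde O(1),\qquad\|\hat a_i\|_{M^{-1}}=\tilde O(1),\qquad\hat A^T\hat A\preceq2\kappa M,\tag{5}$$

$$\sum_i\phi(\hat a_i\cdot h)\le\tilde O(\kappa)\big(\|Vv-Bh\|^2+\|v\|_1\big)\quad\text{for all }h,v.\tag{6}$$

For $z=(v,y)\in\mathbb R^N\times\mathbb R^m$, define

$$h(z)=M^{-1}(B^TVv+\hat A^Ty-g),\qquad r(z)=Vv-Bh(z),\qquad u_i(y)=X_i^{-1}(-y_i/\Omega_i).$$

Let $\mathrm{sg}(u)=\phi'(u/\xi)$, a continuous sign function that we apply coordinate-wise. Our form of (2) is $\Phi(z)=0$, where

$$\Phi(z)=\big(Vr(z)+\mathrm{sg}(v),\ \hat Ah(z)-u(y)\big).$$

Let $L$ be the linear part of the affine map $z\mapsto(Vr(z),\hat Ah(z))$. The identity $B^Tr(z)=g-\hat A^Ty$ gives

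$$\langle L(z-z'),z-z'\rangle=\|r(z)-r(z')\|^2.\tag{7}$$

The rest of $\Phi$ acts on each coordinate by a continuous nondecreasing function that vanishes at 0. So $\Phi$ is *monotone*, meaning that $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge0$.

The main lemma says that a rough solution of $\Phi(z)=0$ is enough for a path step.

**Lemma 3.5** *The map $\Phi$ has a zero. If $\|\Phi(z)\|_\infty\le\mu$, then $x+h(z)$ is $t'$-central, and $\|z\|_1+\|r(z)\|^2\le R_1$ for a known bound $R_1=\tilde O(n)$.*

**Proof.** Consider the convex function

$$g\cdot h+\tfrac12\|Vv-Bh\|^2+\sum_j\xi\phi(v_j/\xi)+\sum_i\Omega_i\int_0^{\hat a_i\cdot h}X_i(u)\,du .$$

Its domain is bounded in $h$. It tends to infinity at the boundary of the domain and as $v\to\infty$. So it has a stationary point, and setting $y_i=-\Omega_iX_i(\hat a_i\cdot h)$ there gives a zero of $\Phi$.

Now suppose $\|\Phi(z)\|_\infty\le\mu$. Write $h,r,u_i$ for the values at $z$, and let $u_i'=\hat a_i\cdot h$. Then $|u_i-u_i'|\le\mu$, so $x'=x+h$ is an interior point of $P$. By (3) and Lemma 3.3, $|u_i|\le33R$. Thus $|\xi u_i|\le\mu$ and $\sum_i\Omega_i|\xi u_i|\le\mu$.

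The function $Y_i$ is a convex combination of $(1+u)^{-1}$ and $(1+u)^{-k-1}$. Hence

$$uG_i(u)\ge\frac{u^2}{1+u},\qquad\frac{|Y_i'(u)|}{Y_i(u)}\le\frac{k+1}{1+u},\qquad G_i(u)=\alpha_iu\,(1+O(k|u|))\ \text{ for }|u|\le\frac1k.\tag{8}$$

The constants in $O(\cdot)$ below do not depend on $c_0$. We proceed in four parts.

*1. The sampled terms.* Let $\zeta=-B^Tr$, so that $g+\zeta+\sum_i\Omega_iX_i(u_i)\hat a_i=0$. The first block of $\Phi$ gives $\|Vr\|_\infty\le1+\mu$ and $-v^TVr\ge(1-\mu)\|v\|_1-\mu$. So for every $h'$,

$$\zeta\cdot h'\le\tfrac12\|r\|^2+(1+\mu)\tilde F(h'),\qquad\zeta\cdot h\ge\|r\|^2+(1-\mu)\|v\|_1-\mu.\tag{9}$$

Subtracting, and using $\tilde F(h)\le\frac12\|r\|^2+\|v\|_1$, we get

$$\zeta\cdot(h'-h)\le(1+\mu)^2F(h')-(1-\mu)^2F(h)+\mu.\tag{10}$$

Let $\zeta'=\zeta/(1+\mu)^2$, and let $F^*$ be the convex conjugate of $F$. Then (10) gives

$$F(h)+F^*(\zeta')-\zeta'\cdot h\le4\mu(F(h)+1).$$

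Write $F=\sum_i\lambda_i\phi(c_i\cdot h)$. By the formula for the conjugate of a sum [27, §16], there are $|\beta_i|\le1$ with $\zeta'=\sum_i\lambda_i\beta_ic_i$ and $F^*(\zeta')=\frac12\sum_i\lambda_i\beta_i^2$. For $|\beta|\le1$ we have $\phi(u)+\beta^2/2-\beta u\ge\frac12(\beta-\phi'(u))^2$. It follows that

$$\sum_i\lambda_i\big(\beta_i-\phi'(c_i\cdot h)\big)^2\le8\mu(F(h)+1).$$

Let $\zeta_0$ be the part of $\zeta$ that comes from the second sum in $F$. By (3), the linear function $\zeta_0$ varies by at most $4\eta n$ on $P$. The remaining part can be written as

$$\zeta-\zeta_0=\sum_i\Omega_i\big(\alpha_i\mathrm{cl}(u_i')+d_i-\xi u_i\big)\hat a_i,$$

where

$$|d_i|=O(k\eta^3),\qquad\sum_i\Omega_id_i^2=O(k\mu)(F(h)+1).\tag{11}$$

*2. The remaining errors.* From here on, $G_i$ and $Y_i$ without an argument are evaluated at $u_i'$, and $K_i=\mathrm{wall}(u_i)$. Let

$$d_i'=\big(\alpha_i\mathrm{cl}(u_i')-(1-\eta)G_i(\mathrm{cl}(u_i'))\big)+(1-\eta)\big(Z_i(u_i)-Z_i(u_i')\big).$$

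By (8), the first summand is at most $2\eta|G_i(\mathrm{cl}(u_i'))|$ in absolute value, and the second is $O(k\eta^5)Y_i$. The second vanishes unless $|u_i'|\ge\eta^3/2$, and in that case $Y_i\le5|G_i|/\eta^3$. Therefore

$$|d_i'|\le3\eta|G_i|,\qquad|d_i|+|d_i'|\le\eta+Y_i/8.\tag{12}$$

Multiply the equation that makes $x$ $t$-central by $t'/t$. This shows that $g=\sum_i\Omega_ie_i\hat a_i$ for a new vector $e$ with $e_i\ge-\frac12$ and, by Lemma 3.3, $\sum_i\Omega_i\phi(e_i)\le3W$. Altogether,

$$\sum_i\Omega_i\big(e_i+(1-\eta)G_i-K_i+d_i+d_i'\big)\hat a_i+\zeta_0=0.\tag{13}$$

*3. The size of the step.* Let $E=\sum_i\Omega_i(G_i-K_i)u_i'$. Both $G_iu_i'$ and $-K_iu_i'$ are nonnegative. By (8) and (3), $F(h)=O(kE+n)$. So (11) gives $\sum_i\Omega_id_i^2\le\eta(E+n)$.

For $e\ge-\frac23$ and $u>-1$ we have

$$-eu\le\frac56\cdot\frac{u^2}{1+u}+3\phi(e).$$

For $u\ge4$ the first term suffices, and for $e>1$ the second does. In the remaining case, use $|eu|\le u^2/6+3e^2/2$.

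Take the inner product of (13) with $h$, and apply this inequality to $e_i+d_i$ and $u_i'$. The result is

$$(1-4\eta)E\le\tfrac56E+18W+3\eta(E+n)+4\eta n.$$

Hence $E=O(W)$.

Now (9), together with (10) for $h'=2h$, gives $\|r\|^2+\|v\|_1=O(kW)$. Also $Z_i(u_i)$ vanishes unless $|u_i'|\ge\eta^3/2$, and $|Z_i(u_i)|\le2|G_i|$. If $K_i>0$ then $1+u_i'\le3\eta$, so $\sum_i\Omega_iK_i\le2E$. Thus $\|y\|_1=O(W/\eta^3)$. This proves the bound $R_1$.

*4. The new point is central.* By linear programming duality there is $y^\circ\ge0$ with $A^Ty^\circ=-\zeta_0$ and $y^\circ\cdot s(x')\le4\eta n$. Define $e^+$ by

$$Y_ie_i^+=(\eta G_i-d_i')-d_i+(K_i+y_i^\circ s_i/\Omega_i).$$

Then (13) says that $\sum_i(1+e_i^+)\psi_i(s_i(x'))a_i=t'g_0$. Since $\eta G_i=\eta-\eta Y_i$, (12) gives $e_i^+\ge-\frac14$.

The value of $\Omega_i$ at $x'$ is $\Omega_i(1+u_i')Y_i$. So, up to a factor 3, each of the three summands $a$ in $Y_ie_i^+$ contributes at most $\Omega_i(1+u_i')\min\{a^2/Y_i,|a|\}$ to the Huber sum at $x'$. We bound the three contributions using (8).

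- The first summand has $|a|\le4\eta|G_i|$. Use the linear bound when $|u_i'|\ge1/k$, and the quadratic bound otherwise. The total is $O(k\eta)E$.
- For the second, use the quadratic bound when $u_i'\le1/k$. Otherwise use the linear bound and $1+u_i'\le(k+1)^2u_i'G_i$. The total is $O(\eta)(E+n)+O(k^3\eta^3)E$.
- For the third, the linear bound gives a total of at most $6\eta E+4\eta n$.

Since $k\eta=c_0$, the Huber sum at $x'$ is $O(c_0)W$. This is at most $W$ when $c_0$ is small. □

Next we show how to multiply by $L$ quickly.

**Lemma 3.6** *There is $\Theta=\tilde O(1)$ that bounds the entries of $L$ and has the following property. Fix $1\le K\le\tilde O(m^{O(1)})$. After preprocessing in time $\tilde O(\mathrm{nnz}(A)+n^\omega+\kappa n(n+K))$, we can answer polynomially many adaptive queries $z$ with $\|z\|_1\le K$ and $\langle Lz,z\rangle\le K$. With high probability, every answer*

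*(a) is within $\Theta$ of $Lz$ in each coordinate,*

*(b) has $\tilde O(\kappa K)$ nonzero entries, and*

*(c) takes amortized time $\tilde O(K(\kappa n+n^{\omega-1})+\mathrm{nnz}(z))$.*

**Proof.** The matrix $L$ does not depend on $g$, so take $g=0$. Let $C$ be $-VB$ stacked on $\hat A$. Then $Lz=(V^2v,0)+Ch(z)$. By (5), the rows of $C$ have $M^{-1}$-norm $\tilde O(1)$, and the entries of $L$ are $\tilde O(1)$. Moreover, in each row of $L$, the $v$-part has Euclidean norm $\tilde O(1)$ and the $y$-part has norm $\tilde O(\sqrt\kappa)$. We precompute $M^{-1}$ and $M^{-1}B^T$.

*Sparsifying the query.* Round the coordinates of $v$ to adjacent integers, and those of $y$ to adjacent multiples of $1/\kappa$, independently and without bias. Call the result $\tilde z=(\tilde v,\tilde y)$, and put $o=L\tilde z$. The following hold with high probability.

- By Hoeffding's inequality, $\|o-Lz\|_\infty=\tilde O(1)$.
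- By the Chernoff bound, $\|\tilde v\|_1=\tilde O(K)$ and $\mathrm{nnz}(\tilde y)=\tilde O(\kappa K)$.
- By (7) and the vector Bernstein inequality, $\|r(\tilde z)\|^2=\tilde O(K)$. Indeed, $r(\tilde z)-r(z)$ is a sum of independent mean-zero vectors of norm $\tilde O(1)$ and total variance $\tilde O(K)$.

By (5) and (6), $\sum_i\phi(o_i)\le U$ for a known $U=\tilde O(\kappa K)$.

*Evaluating a coordinate.* Compute $h_1=M^{-1}B^TV\tilde v$ and $a=\hat A^T\tilde y$, in time $\tilde O(\kappa Kn)$. Then $h(\tilde z)=h_1+M^{-1}a$, and $\|a\|_{M^{-1}}\le\|r(\tilde z)\|$.

Take $K'=\tilde O(K)$ fresh vectors $\chi_l$, each equal to $M^{-1}B^T$ times a random sign vector. Generated $n$ at a time, they cost $\tilde O(n^{\omega-1})$ each. Put

$$\tilde h=h_1+\frac1{K'}\sum_l(\chi_l\cdot a)\chi_l,\qquad\tilde o=(V^2\tilde v,0)+C\tilde h .$$

For a row $c$ of $C$, the product $(c\cdot\chi_l)(\chi_l\cdot a)$ has mean $c^TM^{-1}a$ and subexponential norm $\tilde O(\sqrt K)$. By Bernstein's inequality, $\|\tilde o-o\|_\infty\le1$ with high probability. Any one coordinate of $\tilde o$ costs $O(n)$ to evaluate.

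The *ideal answer* is $\tilde o$ with all entries of absolute value below 4 set to zero. It satisfies (a) and (b). To compute it, we need a short list that contains every $i$ with $|o_i|\ge3$.

*Finding the large coordinates.* We use a variant of the sketch of [6]. Hash the coordinates, with random signs, into $\lceil8U\rceil\lceil\log_2m'\rceil$ buckets. For each bucket and each bit position, record the signed sum of the coordinates in the bucket whose index has that bit set. Decode one index from each bucket, reading a 1 wherever the sum has absolute value at least 2.

At most $2U$ entries of $o$ exceed 1 in absolute value, and the squares of the others sum to at most $2U$. So by a union bound and Chebyshev's inequality, an index with $|o_i|\ge3$ is decoded with probability at least $1/2$. Using $\tilde O(1)$ independent copies gives a sketch matrix $S$ with $\tilde O(\kappa K)$ rows. For any fixed such $o$, it yields the required list with high probability.

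We draw $S$ once and precompute $SC$, in time $\tilde O(\mathrm{nnz}(A)+n^2+\kappa Kn)$. Then

$$So=S(V^2\tilde v,0)+(SC)h_1+(SC)M^{-1}a .$$

If $K>n^{3-\omega}$, we compute $M^{-1}a$ directly, in time $O(n^2)\le O(Kn^{\omega-1})$. Otherwise we also precompute $SCM^{-1}$, in time $\tilde O((1+\kappa K/n)n^\omega)=\tilde O(n^\omega+\kappa n^2)$. In both cases (c) holds.

*Adaptivity.* Consider the run in which every query receives its ideal answer. That run is independent of $S$, so with high probability $S$ succeeds on all of its queries. In that event the real run coincides with it. □

We now describe the first-order method. Let $q-1$ be the least power of two that is at least $\log_2m'$. Put $\gamma=1/(q-1)$ and $p=1+\gamma$. The norms $\ell_p$ and $\ell_q$ are dual, with $\|\cdot\|_1\le2\|\cdot\|_p$ and $\|\cdot\|_q\le2\|\cdot\|_\infty$.

Write $[z]$ for the vector with entries $\mathrm{sign}(z_i)|z_i|^\gamma$, which can be computed by repeated square roots. Set

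$$J=1+\lceil6/\varepsilon\rceil,\qquad\Lambda=\Big\lceil\big(10^6\Theta R_1/(\mu\gamma^2)\big)^{1/(J-1)}\Big\rceil,\qquad\Gamma=100\Lambda/\gamma^2 .$$

Thus $\Lambda^{J-1}=\tilde O(n)$ and $\Lambda^6=\tilde O(n^\varepsilon)$. In the procedure below, $f$ acts on each coordinate by a continuous nondecreasing function.

> **Move$(j,f,z_0,\theta)$.** Let $D=\theta\Lambda^j/(16\Theta\Gamma)$ and $f^+(z)=f(z)+\theta[(z-z_0)/D]$.
>
> - If $j=0$, return a point with $\|f^+(z)\|_\infty\le\theta/(4\Gamma)$, found by bisection in each coordinate.
> - If $j>0$, let $\theta_i=(1-\frac\gamma{8\Lambda})^i\theta$. For $i=0,1,\dots$, as long as $\theta_i>\theta/\Gamma$:
>   1. Find $l_i$ with $\|l_i-L(z_i-z_0)\|_q\le\theta/\Gamma^2$.
>   2. Set $z_{i+1}=\text{Move}(j-1,\ f^++l_i,\ z_i,\ (1+1/\Gamma)\theta_i)$.
>
>   Return the last point.

**Lemma 3.7** *Suppose $\|f(z_0)\|_q\le\theta$. Then Move returns a point $z$ with $\|L(z-z_0)+f^+(z)\|_q\le\theta/\Gamma$. Each $l_i$ can be obtained from one query to Lemma 3.6 with $K=\Theta\Gamma^3\Lambda^j$.*

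**Proof.** We first record some inequalities. Let $\Psi$ be monotone, let $z^+=z+\Delta$, and suppose $\|\Psi(z^+)+\theta'[\Delta/D']\|_q\le\epsilon$. Define the *gain* to be $\langle\Psi(z^+)-\Psi(z),\Delta\rangle/\|\Delta\|_p$, or zero if $\Delta=0$. We have $\|[\Delta]\|_q=\|\Delta\|_p^\gamma$ and $\langle[\Delta],\Delta\rangle=\|\Delta\|_p^{1+\gamma}$. So the triangle inequality and Hölder's inequality give

$$\|\Psi(z^+)\|_q-\epsilon\ \le\ \theta'(\|\Delta\|_p/D')^\gamma\ \le\ \|\Psi(z)\|_q-\text{gain}+\epsilon.\tag{14}$$

Next, if $\|a\|_p\le d$, then

$$\langle[a+\Delta]-[a],\Delta\rangle\ge\|\Delta\|_p\big((d+\|\Delta\|_p)^\gamma-d^\gamma\big).\tag{15}$$

To see this, note that the derivative of $\langle[a+s\Delta],\Delta\rangle$ in $s$ is $\gamma\sum_i|a_i+s\Delta_i|^{\gamma-1}\Delta_i^2$, except at finitely many $s$. By Hölder's inequality this is at least

$$\gamma\|\Delta\|_p^2\,\|a+s\Delta\|_p^{\gamma-1}\ge\gamma\|\Delta\|_p^2\,(d+s\|\Delta\|_p)^{\gamma-1}.$$

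Integrating over $[0,1]$ gives (15).

We now use induction on $j$. For $j=0$, apply (14) to $f$. It gives $(\|\Delta\|_p/D)^\gamma\le1+1/(2\Gamma)\le2^\gamma$. So $\|L\Delta\|_q\le4\Theta\|\Delta\|_p\le8\Theta D=\theta/(2\Gamma)$, and the claim follows.

For $j>0$, let $\Psi(z)=L(z-z_0)+f^+(z)$. Put $\Delta_i=z_{i+1}-z_i$ and $d_i=\sum_{i'<i}\|\Delta_{i'}\|_p$. We show by induction on $i$ that

$$\|\Psi(z_i)\|_q\le\theta_i\qquad\text{and}\qquad d_i\le2D.$$

Assume these hold up to $i$. Then $a=z_i-z_0$ satisfies $\|a\|_1\le4D$ and

$$\langle La,a\rangle\le\langle\Psi(z_i)-\Psi(z_0),a\rangle\le4\theta D.$$

So $(2\Theta\Gamma^2/\theta)\,a$ is a valid query, and its rescaled answer is a valid $l_i$.

The recursive call then meets its hypothesis. Its output satisfies (14) with $\epsilon=3\theta_i/\Gamma$, $\theta'=(1+1/\Gamma)\theta_i$ and $D'\ge D\theta_i/(\Lambda\theta)$. By (15), the gain is at least $\theta D^{-\gamma}(d_{i+1}^\gamma-d_i^\gamma)$. Summing (14) over the steps so far gives

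$$(d_{i+1}/D)^\gamma\le1+\frac{48\Lambda}{\gamma\Gamma}\le2^\gamma.$$

So $d_{i+1}\le2D$, and the gain is therefore at least $\gamma\theta\|\Delta_i\|_p/(2D)$. There are two cases.

1. If $\|\Delta_i\|_p\ge D'/2$, then $\|\Psi(z_{i+1})\|_q\le\theta_i(1-\frac{\gamma}{4\Lambda}+\frac6\Gam)\le\theta_{i+1}$, where the last fraction is $6/\Gamma$.
2. Otherwise, the left half of (14) gives $\|\Psi(z_{i+1})\|_q\le\theta_i(1-\gamma/2+4/\Gamma)\le\theta_{i+1}$.

When the loop ends, $\theta_i\le\theta/\Gamma$, as required. □

**Lemma 3.8** *With high probability, we can find $z$ with $\|\Phi(z)\|_\infty\le\mu$ in time*

$$\tilde O\big(\mathrm{nnz}(A)+n^\varepsilon(n^\omega+mn/T^2)\big).$$

**Proof.** Let $z^*$ be a zero of $\Phi$, and let $\Phi_\lambda(z)=\Phi(z)+\lambda\,\mathrm{sg}(z)$. If $\|\Phi_\lambda(z)\|_\infty\le\lambda/2$, then (7) gives

$$\|r(z)-r(z^*)\|^2\le\langle\Phi(z),z-z^*\rangle\le\tfrac\lambda2(\|z\|_1+R_1)-\lambda(\|z\|_1-1-R_1).$$

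Taking $R_1\ge2$, every such $z$ therefore satisfies

$$\|z\|_1\le4R_1,\qquad\|r(z)\|^2=O((1+\lambda)R_1).\tag{16}$$

We maintain the invariant $\|\Phi_\lambda(z)\|_q\le\theta$, where $\theta=\lambda/4$. We start from $z=0$ and $\lambda=4\|\Phi(0)\|_q$, which is $\tilde O(n)$ by (5), (7) and Lemma 3.5. While $\lambda>\mu/2$, we repeat the following round.

1. Compute $(Vr(z),\hat Ah(z))$ exactly. Set its entries of absolute value below $\theta/(2\Gamma)$ to zero.
2. Let $f$ be this constant vector plus the coordinate-wise part of $\Phi_\lambda$. Replace $z$ by $z^+=\text{Move}(J,f,z,(1+1/\Gamma)\theta)$.
3. Multiply $\lambda$ by $1-\gamma/40$.

*Correctness.* Inequality (14) holds for $\Psi=\Phi_\lambda$ with $\epsilon=3\theta/\Gamma$. It shows first that $\|\Phi_\lambda(z^+)\|_q\le\lambda/2$. By (16) and the choice of $\Lambda$, we then have $\|z^+-z\|_p\le8R_1\le D'/2$. Now the left half of (14) gives

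$$\|\Phi_\lambda(z^+)\|_q\le\theta(1-\gamma/2+4/\Gamma).$$

The change of $\lambda$ adds at most $\gamma\theta/5$, so the invariant is preserved. After $\tilde O(1)$ rounds we have $\|\Phi(z)\|_\infty\le5\lambda/4\le\mu$.

*Cost of the products.* Each call of Move makes $\tilde O(\Lambda)$ recursive calls. So level $j$ makes $\tilde O(\Lambda^{J-j+1})$ queries, and there are $\tilde O(n\Lambda)$ calls in all. The values of $K$ over all queries sum to $\tilde O(\Lambda^{J+4})=\tilde O(n\Lambda^5)$. With one data structure per level, all products together cost

$$\tilde O\big(\mathrm{nnz}(A)+\Lambda^5(\kappa n^2+n^\omega)\big).$$

*Cost of the rest.* Call a coordinate *touched* once it has been nonzero in an answer of Lemma 3.6, or in the vector from item 1 of a round. An untouched coordinate stays at zero, since zero is then an exact root of its equation at level 0. Such coordinates need no work.

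The answers touch $\tilde O(\kappa n\Lambda^5)$ coordinates. By (6) and (16), each round touches $\tilde O(\kappa n\Gamma^2)$ more.

Each touched coordinate costs $\tilde O(1)$ per call. Indeed, the root of its equation at level 0 lies within $D$ of the starting value. For a coordinate $y_i$ we bisect on $u_i$ and store it, so $X_i$ is never inverted. The equation has $O(J)$ terms, each Hölder continuous with exponent $\gamma$ near the root. The Hölder constants, the length of the search interval and the inverse tolerance are all at most $2^{\tilde O(1)}$. So $\tilde O(1)$ bisections suffice.

This work totals $\tilde O(\kappa n^2\Lambda^6)$. Since $\kappa n^2=n^2+mn/T^2$, the lemma follows. □

It remains to count iterations and add up the costs.

**Theorem 3.9** *With probability at least $1-\delta$, the algorithm outputs a strictly feasible point after $O(\log m\,\log(n/\rho))$ iterations. Each iteration makes $O(T\log^2m)$ path steps.*

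**Proof.** Run iteration $i$ with failure probability at most $\delta/(2i^2)$, and suppose that nothing fails. By Lemmas 3.3, 3.5 and 3.8, each centering phase reaches a $w$-center after $O(T\log R)$ path steps.

Initially $\tau^*-\tau\le5n$. By Lemma 3.2, it is below $\rho$ after $O(\ell\log(n/\rho))$ iterations. Then $\tau>0$, so Step 4 stops. Any point of $P$ with positive margin is strictly feasible for the input system. □

**Theorem 3.10** *Fix $\varepsilon>0$. Let $A$ be an $m\times n$ matrix with nonzero rows and radius $\rho>0$. For every integer $1\le T\le m$ and every $\delta\in(0,1/2)$, the algorithm finds $x$ with $Ax>0$, with probability at least $1-\delta$, in time*

$$\tilde O\Big(n^\varepsilon\Big(T(\mathrm{nnz}(A)+n^\omega)+\frac{mn}T\Big)\log\frac2\rho\Big).$$

*For $T=\big\lceil\sqrt{mn/(\mathrm{nnz}(A)+n^\omega)}\,\big\rceil$, the time is*

$$\tilde O\Big(n^\varepsilon\sqrt{(mn+n^\omega)(\mathrm{nnz}(A)+n^\omega)}\;\log\frac2\rho\Big).$$

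*Here $\tilde O$ hides a power of $\log(mn\log(4/\rho)/\delta)$ whose exponent depends only on $\varepsilon$.*

**Proof.** By Lemmas 3.4 and 3.8, a path step costs $\tilde O(\mathrm{nnz}(A)+n^\varepsilon(n^\omega+mn/T^2))$. The other work in an iteration is bounded by Lemma 3.1. Multiplying by the counts in Theorem 3.9 gives the first bound.

For the second, let $X=\mathrm{nnz}(A)+n^\omega$. Then $TX+mn/T\le X+2\sqrt{mnX}$, and $X\le mn+n^\omega$. □

## 4 The Standard Form and Polynomiality

The analysis used only that the input rows have norm at most 1. It also allows constant terms $|b_i|\le1$, since the estimates for the initial rounding in Lemma 3.2 still hold. So if we omit Step 4, then $O(\log m\log(n/\epsilon))$ iterations solve

$$\max_{\|x\|_\infty\le1}\ \min_i\,(a_i\cdot x+b_i)$$

to within an additive error $\epsilon$.

This handles optimization without binary search. Scale a feasible, bounded linear program so that it reads

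$$\mathrm{OPT}=\max\{c\cdot x:\ Ax+b\ge0,\ \|x\|_\infty\le1\},$$

with $\|a_i\|\le1$, $|b_i|\le1$ and $\|c\|_1\le1$. For $\epsilon\le1$, add the term $\epsilon(c\cdot x-1)$ to the minimum above. The max-min value is then at least $\epsilon(\mathrm{OPT}-1)\ge-2\epsilon$. Solving to within $\epsilon^2$ gives a point with

$$a_i\cdot x+b_i\ge-3\epsilon\ \text{ for all }i,\qquad c\cdot x\ge\mathrm{OPT}-\epsilon .$$

The time is that of Theorem 3.10 with $\epsilon$ in place of $\rho$. The feasible region need not have an interior.

For a strictly feasible integer system, $\log(1/\rho)$ is at most linear in the input length [12], so the number of operations is polynomial. Our bounds count operations on real numbers, and we have not analyzed the precision required. Unlike the perceptron algorithm, our algorithm inverts matrices, and we make no claim about tolerance to noise.

We do not know whether the time can be reduced to $\sqrt{mn\cdot\mathrm{nnz}(A)}+n^\omega$. With our approach, this would require sharing the matrix inversions among path steps.

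## 5 Appendix

Here we prove Lemma 3.4, using weights at several scales and iterated covering as in [15]. After multiplying $F$ by a factor $\tilde O(1)$, we may assume that $c_i^TQ^{-1}c_i\le1$ for all $i$. It suffices to obtain relative error $O(\mu)$.

*Weights.* For weights $\beta_i\ge1$ and a power of two $\tau$, put

$$b_i(\tau)=\max\{1,\tau/\beta_i\},\qquad Q_\tau=\sum_i\frac{\lambda_i}{b_i(\tau)}c_ic_i^T.$$

We maintain

$$c_i^TQ_\tau^{-1}c_i\le b_i(\tau)/\beta_i\qquad\text{for all }i\text{ and }\tau.\tag{17}$$

This holds when every $\beta_i=1$. The $\beta_i$ will be powers of two, so only the scales $1\le\tau\le\max_i\beta_i$ give distinct conditions.

In each round, overestimate the left sides of (17) using Fact A. Double $\beta_i$ if all of its estimates are at most a quarter of the right sides. This preserves (17), because each $Q_\tau$ grows and each right side drops by a factor of at most 4.

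If $\beta_i$ is not doubled, then at some scale the leverage score of row $i$ in $Q_\tau$ is at least $\lambda_i/(8\beta_i)$. So in round $j$, the sum $U=\sum_i\lambda_i/\beta_i$ becomes at most $U/2+8nj$. After $O(\log(m/\delta))$ rounds, $U=\tilde O(n)$. Also $U\ge n$, by (17).

Draw $N=\lceil\ell'U\rceil$ indices independently, with probabilities $\lambda_i/(\beta_iU)$. Here $\ell'=\tilde O(1)$ is chosen below. Give the $j$th sample the weight $\nu_j=\beta_{i_j}U/N\ge1/(2\ell')$.

*Covering.* Let $\varphi_i(h)=\sqrt{\beta_i\phi(c_i\cdot h)}$. Then $\max_i\varphi_i(h-h')$ is a metric. We claim that, for every $K>0$ and every power of four $\tau$, the set $\{F\le K\}$ can be partitioned into at most $\exp(O(K\log m/\tau))$ pieces of diameter at most $\sqrt\tau$.

For large $\tau$ one piece suffices. Suppose we have pieces of diameter at most $\sqrt{4\tau}$. A difference $h$ of two points in one piece satisfies $F(h)\le4K$ and $|c_i\cdot h|\le5b_i(\tau)$. Since $u^2\le2\phi(u)\max\{1,|u|\}$, it follows that $h^TQ_\tau h\le40K$.

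By Fact B and (17), the piece splits into $\exp(O(K\log m/\tau))$ sets whose differences satisfy $(c_i\cdot h)^2\le\tau b_i(\tau)/\beta_i$. Such differences have $\varphi_i(h)^2\le\tau$. Summing a geometric series proves the claim.

In particular, there is only one piece for some $\tau=O(K\log m)$. So $\varphi_i^2=O(K\log m)$ on $\{F\le K\}$.

*Concentration.* Define

$$C_h(a)=\sum_{i:\ \varphi_i(h)>a}\frac{\lambda_i}{\beta_i},\qquad\tilde C_h(a)=\frac UN\,\big|\{j:\varphi_{i_j}(h)>a\}\big| .$$

Then $F(h)=\int_0^\infty2aC_h(a)\,da$, and likewise for $\tilde F$ and $\tilde C_h$. Fix $K$. The range $a^2\le\mu K/U$ contributes at most $\mu K$ to either integral. Cover the remaining range, up to $a^2=O(K\log m)$, by a geometric grid of ratio $1+\mu$.

For each grid point $a$, take pieces of diameter at most $\mu a$, and fix one point $h_0$ in each. By the Chernoff bound and a union bound, with high probability all these points satisfy

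$$|\tilde C_{h_0}(a)-C_{h_0}(a)|\le\mu C_{h_0}(a)+e(a),\qquad e(a)=\frac{\tilde O(K)}{\ell'\mu^3a^2},$$

where the hidden factor does not depend on $\ell'$. So every $h$ with $F(h)\le K$ satisfies

$$\tilde C_h((1+\mu)a)\le(1+\mu)\,C_h((1-\mu)a)+e(a),$$

$$\tilde C_h((1-\mu)a)\ge(1-\mu)\,C_h((1+\mu)a)-e(a).$$

Integrating, with $\ell'=\tilde O(1)$ large enough, gives $|\tilde F(h)-F(h)|=O(\mu K)$. Applying this to all powers of two $K$ in $[1/2,2K_0]$ proves the lemma when $1/2\le F(h)\le K_0$, for any fixed polynomial $K_0$ in $m/\delta$.

*Extreme values.* We have $\max_i(c_i\cdot h)^2\le h^TQh\le2F(h)\max\{1,\max_i|c_i\cdot h|\}$. So if $F(h)\le1/2$, then all $|c_i\cdot h|\le1$. Both $F$ and $\tilde F$ are quadratic there, and the bound follows by scaling from the level $F=1/2$.

Finally, $F$ and $\tilde F$ differ from the homogeneous functions $\sum_i\lambda_i|c_i\cdot h|$ and $\sum_j\nu_j|c_{i_j}\cdot h|$ by at most $\sum_i\lambda_i+\sum_j\nu_j$. This quantity is polynomially bounded, and we choose $K_0$ to be $1/\mu$ times its bound. The two homogeneous functions then agree within a factor $1+O(\mu)$ on the level $F=K_0$, and hence everywhere. So $F$ and $\tilde F$ agree within a factor $1+O(\mu)$ whenever $F\ge K_0$. □
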